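# A short convergence proof for a limited memory interior point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given for the convergence theorem of Armand and Ségalat on a primal-dual interior point method with limited memory BFGS updates. The problem is assumed convex, with locally Lipschitz first derivatives and a Lagrangian that is strongly convex for some multiplier. For a fixed barrier parameter and a strictly feasible primal-dual starting point, the iterates converge r-linearly to the unique solution of the perturbed optimality conditions. One inequality on the merit function provides a compact level set, an error bound and uniqueness. The quasi-Newton matrices are controlled by continuity, without any matrix estimate.

**Key words:** convex optimization, interior point method, limited memory BFGS, linear convergence, merit function

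## 1 Introduction

We study the limited memory algorithm proposed by Armand and Ségalat [1] for the problem

$$\begin{cases} \min\ f(x), \\ c(x) \geq 0, \end{cases} \tag{1.1}$$

with $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$. Their main result [1, Theorem 4.3] concerns a convex problem with a strongly convex Lagrangian and Lipschitz continuous derivatives. It states that the inner iterates, which are computed with a fixed barrier parameter, converge r-linearly. The proof in [1] bounds the quasi-Newton matrices and refers for the rest to the analysis of the full BFGS method by Armand, Gilbert and Jan-Jégou [2, 3].

We prove the whole theorem from elementary calculus, convexity and compactness. Two observations make this short. First, one inequality comparing the merit function at two arbitrary points gives all the global information needed about that function. Second, after normalization, the stored vector pairs lie in a compact set, and a limited memory matrix is a continuous function of boundedly many of them.

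Section 2 describes the inner iteration. Section 3 states the hypotheses, discusses earlier arguments and gives the proof.

## 2 Outline of the algorithm

The barrier parameter $\mu>0$ is fixed throughout. We write $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$ for the Lagrangian, $\nabla c(x)$ for the matrix with columns $\nabla c_{(i)}(x)$, and $e$ for the vector of ones. We set $C(x)=\operatorname{diag}(c(x))$ and $\Lambda=\operatorname{diag}(\lambda)$. Norms are Euclidean, and positive definite matrices are understood to be symmetric. The iterates belong to the open set

$$Z=\{z=(x,\lambda) : c(x)>0,\ \lambda>0\},$$

and they aim to solve the perturbed optimality conditions

$$F(z):=\begin{pmatrix}\nabla_x\ell(x,\lambda)\\ C(x)\lambda-\mu e\end{pmatrix}=0,\qquad z\in Z. \tag{2.1}$$

Given $z\in Z$ and a positive definite matrix $M$, the direction $d=(d^x,d^\lambda)$ is defined by

$$\begin{pmatrix} M & -\nabla c(x)\\ \Lambda\nabla c(x)^\top & C(x)\end{pmatrix} d=-F(z). \tag{2.2}$$

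Progress is measured by the merit function $\psi(z)=\varphi(x)+V(x,\lambda)$, where

$$\varphi(x)=f(x)-\mu\sum_{i=1}^m\log c_{(i)}(x),\qquad V(x,\lambda)=\sum_{i=1}^m h\big(\lambda_{(i)}c_{(i)}(x)\big),\qquad h(t)=t-\mu-\mu\log\frac t\mu .$$

This is the merit function of [1] up to an additive constant. The function $h$ tends to $+\infty$ at both ends of $(0,+\infty)$, and the inequalities $1-1/u\le\log u\le u-1$ give

$$0\le h(t)\le (t-\mu)^2/t. \tag{2.3}$$

The line search uses constants $\omega\in(0,1)$ and $0<\xi<\xi'<1$. It first tries $\alpha=1$, and replaces $\alpha$ by a number in $[\xi\alpha,\xi'\alpha]$ until

$$z+\alpha d\in Z\quad\text{and}\quad\psi(z+\alpha d)\le\psi(z)+\omega\alpha\nabla\psi(z)^\top d. \tag{2.4}$$

The starting point is any $z_0\in Z$. Iteration $k$ computes the direction $d_k$ and the step length $\alpha_k$ associated with $z_k=(x_k,\lambda_k)$ and a matrix $M_k$, and then sets $z_{k+1}=z_k+\alpha_kd_k$. We omit the stopping test, so that the sequence is infinite.

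It remains to define $M_k$. A memory holds at most $r$ pairs $(s,y)$, each with $y^\top s>0$. Initially it is empty or contains pairs inherited from earlier values of $\mu$. After iteration $k$, old pairs may be dropped, and the pair

$$s_k=x_{k+1}-x_k,\qquad y_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}) \tag{2.5}$$

may be added if $y_k^\top s_k>0$. The matrix $M_k$ is obtained from $\sigma_kI$ by applying the BFGS update

$$U(M,s,y)=M-\frac{Mss^\top M}{s^\top Ms}+\frac{yy^\top}{y^\top s} \tag{2.6}$$

once for each pair in memory. The factor $\sigma_k$ is either $1$ or $y^\top y/y^\top s$ for a pair that is, or has been, in memory.

The algorithm of [1, Section 2 and Appendix A] is a particular case. It drops the oldest pair, scales with the newest one, and skips a pair when $y_k^\top s_k<\eta\|y_k\|^2$ for a fixed $\eta>0$. These choices play no role below.

## 3 Convergence analysis

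The convexity hypothesis is that of [1, Assumption 4.1].

**Assumption 3.1** *The functions $f,-c_{(1)},\dots,-c_{(m)}$ are convex and differentiable on $\mathbb{R}^n$, and for some $\bar\lambda\in\mathbb{R}^m$ and $\kappa>0$,*

$$\big(\nabla_x\ell(x',\bar\lambda)-\nabla_x\ell(x,\bar\lambda)\big)^\top(x'-x)\ge\kappa\|x'-x\|^2\quad\text{for all }x,x'\in\mathbb{R}^n.$$

The only earlier proof of the theorem that we know is the one in [1], which has three parts. Curvature inequalities for the pairs (2.5) are quoted from [3, Lemma 4.5]. The trace and determinant of $M_k$ are then estimated, following Liu and Nocedal [4], to show that every iterate is "good" in the sense of Byrd and Nocedal [5]. Finally, the passage from good iterates to r-linear convergence is taken from [2, Theorem 3.4] and [3, Theorem 4.10]. For the second part, Mannel, Aggrawal and Modersitzki [6, Lemma 4.1] give an alternative that estimates $\|M_k\|$ and $\|M_k^{-1}\|$ from the direct and inverse update formulas. A related, Tikhonov-regularized method is the subject of the thesis [7], with whose proofs we make no comparison.

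Several of our ingredients are known. The merit function, the compactness of its level sets, the strong convexity for all positive multipliers and the descent identity (3.4) go back to [2, 3]; see [8] for the descent property with another primal-dual merit function. The backtracking argument and the positive definiteness of the BFGS update are textbook material [9]. Obtaining a linear rate by bounding the optimality gap with a squared residual is Polyak's idea [10] (see also [11]), which is applied to limited memory methods in [6]. The simplification comes from inequality (3.2), a quantitative form of weak duality that we use three times, and from the compactness argument of Lemma 3.3.

**Lemma 3.2** *Under Assumption 3.1, for every $\varepsilon>0$ there is $a>0$ with the following properties. If $\lambda\ge\varepsilon e$, then for all $x,x'\in\mathbb{R}^n$,*

$$\big(\nabla_x\ell(x',\lambda)-\nabla_x\ell(x,\lambda)\big)^\top(x'-x)\ge a\|x'-x\|^2. \tag{3.1}$$

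*If moreover $z=(x,\lambda)$ and $z'=(x',\lambda')$ belong to $Z$, then*

$$\frac a4\|x'-x\|^2+V(x',\lambda)+V(z')\ \le\ \psi(z')-\psi(z)+\frac1a\|\nabla_x\ell(z)\|^2+2V(z). \tag{3.2}$$

**Proof.** Choose $t\in(0,1]$ with $t\bar\lambda\le\varepsilon e$. The function $\ell(\cdot,\lambda)-t\ell(\cdot,\bar\lambda)=(1-t)f-(\lambda-t\bar\lambda)^\top c$ is convex, so (3.1) holds with $a=t\kappa$. Integrating along the segment from $x$ to $x'$ and completing a square, we get

$$\ell(x',\lambda)-\ell(x,\lambda)\ \ge\ \nabla_x\ell(z)^\top(x'-x)+\frac a2\|x'-x\|^2\ \ge\ \frac a4\|x'-x\|^2-\frac1a\|\nabla_x\ell(z)\|^2 .$$

For fixed $\lambda$, the definition of $h$ shows that $\varphi$ and $\ell(\cdot,\lambda)+V(\cdot,\lambda)$ differ by a constant. Hence

$$\psi(z')-\psi(z)=\ell(x',\lambda)-\ell(x,\lambda)+V(x',\lambda)+V(z')-2V(z),$$

and (3.2) follows. □

Given $a,b>0$, we call a pair $(s,y)$ *admissible* if

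$$s\ne0,\qquad y^\top s\ge a\|s\|^2,\qquad\|y\|\le b\|s\|. \tag{3.3}$$

Any finitely many pairs with $y^\top s>0$ are admissible when $a$ is small enough and $b$ is large enough.

**Lemma 3.3** *Fix $a$, $b$ and $r$. Consider the matrices obtained by at most $r$ updates (2.6) with admissible pairs, starting from $I$ or from $(y^\top y/y^\top s)I$ with $(s,y)$ admissible. They form a compact set of positive definite matrices.*

**Proof.** If $M$ is positive definite, $y^\top s>0$ and $u\neq0$, then

$$u^\top U(M,s,y)\,u=\left[u^\top Mu-\frac{(u^\top Ms)^2}{s^\top Ms}\right]+\frac{(y^\top u)^2}{y^\top s}>0.$$

Indeed, by the Cauchy–Schwarz inequality the bracket is nonnegative and vanishes only when $u$ is a multiple of $s$, in which case the last term is positive.

Neither $U(M,s,y)$ nor $y^\top y/y^\top s$ changes when $s$ and $y$ are both divided by $\|s\|$. We may therefore use only the set $P$ of admissible pairs with $\|s\|=1$, which is compact. By continuity, the set $\mathcal M_0$ of starting matrices is compact. By induction, so is each set $\mathcal M_{j+1}=U(\mathcal M_j\times P)$, and all their elements are positive definite. The set in the statement is $\mathcal M_0\cup\dots\cup\mathcal M_r$. □

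**Lemma 3.4** *Suppose that $\nabla f$ and $\nabla c$ are locally Lipschitz. Let $K\subset Z$ be compact, and let $\mathcal M$ be a compact set of positive definite matrices. There is $\gamma>0$ such that, for all $(z,M)\in K\times\mathcal M$, system (2.2) has a unique solution $d$ and the line search terminates with*

$$\psi(z)-\psi(z+\alpha d)\ge\gamma\|d\|^2 .$$

**Proof.** We drop the argument $x$. Let $v=C\lambda$, and let $B=\begin{pmatrix}\Lambda\nabla c^\top & C\end{pmatrix}$ be the Jacobian of $v$ with respect to $z$. Adding $\nabla c\,C^{-1}$ times the second row of (2.2) to the first gives the equivalent system

$$(M+\nabla c\,C^{-1}\Lambda\nabla c^\top)\,d^x=-\nabla\varphi,\qquad Bd=\mu e-v .$$

It determines $d^x$ and then $d^\lambda$ uniquely, as continuous functions of $(z,M)$. Thus $\|d\|\le D$ on $K\times\mathcal M$ for some $D>0$. Since $h'(v_{(i)})=(v_{(i)}-\mu)/v_{(i)}=-(Bd)_{(i)}/v_{(i)}$, the chain rule gives

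$$-\nabla\psi(z)^\top d=(d^x)^\top(M+\nabla c\,C^{-1}\Lambda\nabla c^\top)\,d^x+\sum_{i=1}^m\frac{(Bd)_{(i)}^2}{v_{(i)}} . \tag{3.4}$$

As a quadratic form in an arbitrary $d\in\mathbb{R}^{n+m}$, the right-hand side is positive definite: it is nonnegative, and it vanishes only if $d^x=0$ and $Cd^\lambda=0$. Its coefficients are continuous on the compact set $K\times\mathcal M$. Hence $-\nabla\psi(z)^\top d\ge\theta\|d\|^2$ for a constant $\theta>0$.

Choose $\rho>0$ such that the closed $\rho$-neighborhood of $K$ lies in $Z$. The map $\nabla\psi$ is locally Lipschitz on $Z$, so it has a Lipschitz constant $L>0$ on this compact neighborhood. If $0<\alpha\le\bar\alpha:=\min\{1,\ \rho/D,\ 2(1-\omega)\theta/L\}$, the segment from $z$ to $z+\alpha d$ lies in the neighborhood, and

$$\psi(z+\alpha d)-\psi(z)\le\alpha\nabla\psi(z)^\top d+\frac L2\alpha^2\|d\|^2\le\omega\alpha\nabla\psi(z)^\top d .$$

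The line search therefore terminates with $\alpha\ge\xi\bar\alpha$, and (2.4) gives the claim with $\gamma=\omega\xi\bar\alpha\theta$. □

**Theorem 3.5** *Let Assumption 3.1 hold, let $\nabla f$ and $\nabla c$ be locally Lipschitz, and let $\mu>0$ and $z_0\in Z$. Then the iteration of Section 2 is well defined, (2.1) has exactly one solution $z_*$, and there are constants $R\ge0$ and $q\in(0,1)$ such that*

$$\|z_k-z_*\|\le Rq^k\quad\text{for all }k\ge0 .$$

**Proof.** *The iterates lie in a compact set.* Each $M_k$ is built from finitely many pairs with $y^\top s>0$, so it is positive definite by Lemma 3.3. By induction, Lemma 3.4 applied to the singletons $\{z_k\}$ and $\{M_k\}$ shows that the iterates are well defined and belong to

$$K=\{z'\in Z:\psi(z')\le\psi(z_0)\}.$$

Apply (3.2) with $z=z_0$ and $z'\in K$. The right-hand side is bounded above independently of $z'$, and $h\geq0$. Hence $\|x'\|$, $h\big((\lambda_0)_{(i)}c_{(i)}(x')\big)$ and $h\big(\lambda'_{(i)}c_{(i)}(x')\big)$ are bounded on $K$. It follows that $c_{(i)}(x')$, and then $\lambda'_{(i)}$, stay in a compact subinterval of $(0,+\infty)$. So $K$ is bounded and its closure lies in $Z$, where $\psi$ is continuous. Therefore $K$ is compact.

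Now fix $\varepsilon>0$ such that $\lambda\ge\varepsilon e$ and $C(x)\lambda\ge\varepsilon e$ on $K$, and take the corresponding $a$ from Lemma 3.2.

*The matrices lie in a compact set.* By (3.1), $y_k^\top s_k\ge a\|s_k\|^2$. The iterates are bounded and $\nabla f$, $\nabla c$ are Lipschitz on bounded sets, so $\|y_k\|\le b\|s_k\|$ for a constant $b$. At most $r$ pairs are inherited, so all pairs ever stored satisfy (3.3) with common constants. By Lemma 3.3, all the $M_k$ belong to one compact set $\mathcal M$ of positive definite matrices.

*The rate.* Put $\delta_k=\psi(z_k)-\min_K\psi\geq0$. Apply (3.2) with $z=z_k$ and with $z'$ a minimizer of $\psi$ on $K$. The left-hand side is nonnegative, so (2.3) gives

$$\delta_k\le\frac1a\|\nabla_x\ell(z_k)\|^2+\frac2\varepsilon\|C(x_k)\lambda_k-\mu e\|^2 .$$

The matrix in (2.2) is bounded on $K\times\mathcal M$, so $\|F(z_k)\|$ is at most a constant times $\|d_k\|$. Together with Lemma 3.4, this provides constants $\beta>\gamma>0$ such that

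$$\delta_k\le\beta\|d_k\|^2\qquad\text{and}\qquad\gamma\|d_k\|^2\le\delta_k-\delta_{k+1}.$$

Thus $\delta_{k+1}\le q^2\delta_k$ with $q=(1-\gamma/\beta)^{1/2}$, and

$$\|z_{k+1}-z_k\|\le\|d_k\|\le(\delta_k/\gamma)^{1/2}\le(\delta_0/\gamma)^{1/2}q^k .$$

Summing the geometric series shows that $z_k$ converges to some $z_*\in K$, with $\|z_k-z_*\|\le(\delta_0/\gamma)^{1/2}q^k/(1-q)$. Since $d_k\to0$, we have $F(z_k)\to0$, so $z_*$ solves (2.1).

*Uniqueness.* Let $z$ and $z'$ solve (2.1), labeled so that $\psi(z')\le\psi(z)$. Apply Lemma 3.2 with any $\varepsilon>0$ such that $\lambda\ge\varepsilon e$. Since $\nabla_x\ell(z)=0$ and $V(z)=0$, the right-hand side of (3.2) is nonpositive. Hence $x'=x$, and then $\lambda'=\mu C(x)^{-1}e=\lambda$. □

Theorem 3.5 contains [1, Theorem 4.3]. Like that result, it concerns a fixed value of $\mu$ and gives no explicit value for the rate. The bound on the memory is essential in Lemma 3.3, so the argument does not replace the analysis of the full BFGS method in [2, 3].
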